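\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\title{An Exact Criterion for Long-term Fairness\\ under Statistical Parity in the Labor Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hiring constraint can be temporary only if it removes the inequality that called for it. Hu and Chen argued that statistical parity at the entrance to a labor market brings groups to a common reputation in finite time. Their argument needs a contraction property that the model does not supply, and the conclusion can fail without it. We replace contraction with a necessary and sufficient condition. For any number of groups and any reputational lag, with an endogenous wage revised at Poisson times, parity almost surely brings the groups arbitrarily close to equality from every initial state if and only if the market has no asymmetric steady-state. The same condition decides whether a brief and arbitrarily small departure from parity can make equality exact, after which the constraint may be withdrawn. The waiting time has an exponential tail. We also characterize the markets that converge to a unique stable steady-state under every law of wage revision with unbounded support. No bound on the strength of reputational feedback is needed, and the results cover markets in which revising the wage every period would keep the groups apart forever.
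\end{abstract}

\section{Introduction}
Hiring rules, whether applied by people or by algorithms, shape the applicants who come later. The outcomes of one generation affect the resources of the next, so groups of equal ability can remain in unequal positions even when every firm and worker behaves rationally \cite{arrow,coate,bowles}. A fairness constraint in such a setting should be judged by where it takes the market and by whether it can eventually be removed.

Hu and Chen \cite{hu} posed this question in a dual labor market. Firms observe statistical parity when admitting workers to a Temporary Labor Market (TLM) and hire freely in a Permanent Labor Market (PLM). A group's reputation determines its members' investment costs, and the wage responds to the supply of good workers at Poisson times. Their main theorem asserts that two groups reach the same reputation after a finite time, at a unique stable steady-state. The proof applies Banach's theorem. It treats the map from reputation to qualification as nonexpansive, and it does not bound the feedback through the wage. The model guarantees only that these maps are monotone, and we give markets in which the conclusion fails. One can recover convergence by assuming that both feedbacks are weak, but strong reputational feedback is the reason to intervene in the first place.

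There is an evident obstacle to equality: the constrained market may have a steady-state at which the groups differ. The absence of such a state is a static fact, and ordinarily it says little about dynamics. Groups could remain apart along a cycle or an irregular path, particularly when reputations respond with a lag and the wage pushes against supply.

Our main result is that in this market the evident obstacle is the only one. If every steady-state is symmetric, then from any initial state statistical parity almost surely brings all groups within any prescribed distance of one another. A hiring lottery that lasts for one reputational window, with admission probabilities as close to one as we please, then makes the groups exactly equal, and the constraint has no further effect. This recovers the finite-time equality sought in \cite{hu} under a hypothesis that is also necessary. It holds for any number of groups, and it holds even if the wage never settles.

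A second theorem determines when the wage does settle. Its hypothesis follows from any condition that guarantees convergence on all revision schedules, and is strictly weaker than every such condition. The gain comes from the random timing of wage revisions, which is part of the original model but plays no role in the original convergence proof.

Section 2 sets out the model. Section 3 states the results and compares them with what contraction and small-gain arguments can give. Section 4 discusses their limits, and the Appendix contains all proofs.

\subsection{Related Work}
The closest work is \cite{hu}, from which we take the model and the parity constraint. Later studies of long-term fairness use other dynamics. Mouzannar, Ohannessian, and Srebro \cite{mouzannar} give sufficient conditions for equality under contractive dynamics and under dynamics with finitely many attracting equilibria. Liu et al.\ \cite{liu} exhibit disparate equilibria and cycles when individuals invest rationally. Zhang et al.\ \cite{zhang} obtain a unique equilibrium from derivative bounds, observe that uniqueness does not prevent oscillation, and appeal to a Lipschitz constant below one for convergence. We know of no earlier necessary and sufficient condition for equalization in the market of \cite{hu}.

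In economics, Coate and Loury \cite{coate} showed that a quota can leave asymmetric equilibria in place, and M\"uller-Itten and \"Ory \cite{muller} found that mentoring externalities often call for permanent intervention. In other models a quota eliminates the asymmetric equilibria \cite{gu,echenique}. For the present market, we show that a static statement of this kind has a global dynamic consequence.

Mathematically, the market is a monotone system under negative feedback. The small-gain theorem of Angeli and Sontag \cite{as03}, extended to multiple open-loop equilibria by De Leenheer and Malisoff \cite{dlm}, derives convergence of such systems from convergence of an iteration on their equilibrium responses. The scalar iteration in our second theorem comes from this literature, as does the idea that slow feedback turns its instability into oscillation \cite{as08}. Our theorems also apply when the set-valued iteration of \cite{dlm} cycles. Results on monotone Markov processes \cite{dubins,kamihigashi} obtain stability from order preservation and a splitting or mixing condition. Here the wage reverses the natural order, and no mixing is assumed. The step from reachability to almost sure arrival is familiar from learning in games \cite{young,friedman}. The new ingredient is Lemma~\ref{lem:minimal}, which constructs an asymmetric steady-state from any inequality that no sequence of wage revisions can remove.

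\section{Model}
We use the recursion in Theorem 1 of \cite{hu}, with any number of groups. As in that theorem, the equilibrium strategies of firms and workers enter through their thresholds.

\subsection{General Setup}
There are $K\ge2$ groups, with population shares $\sigma_\mu>0$ summing to one and a common continuous ability distribution $F$. Firms admit a fraction $\ell$ of the population to the skilled pipeline. Let $g^\mu_t$ be the mass of group $\mu$ workers who produce good outcomes at time $t$, divided by $\ell\sigma_\mu$. For a vector $y$ indexed by groups, write $\bar y=\sum_\mu\sigma_\mu y^\mu$. Fix a lag $\tau\ge0$ and put $k=\tau+1$. A group's \emph{window} consists of its last $k$ outcomes, and its reputation is their average,\footnote{The displayed formula for reputation in \cite{hu} carries a factor $\sigma_\mu$, whereas the proof there uses a factor common to the groups. We follow the proof and absorb that factor into the cost function.}
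\[
\pi^\mu_t=\frac1k\sum_{j=0}^{\tau}g^\mu_{t-j}.
\]

The wage is $w_t=W(v_t)$, where $W$ is positive, continuous, and nonincreasing, and $v_t$ is the supply recorded at the last revision. Thus $v_t=\bar g_t$ if $t\ge1$ is a revision date, and $v_t=v_{t-1}$ otherwise. The stretch between two revisions is a \emph{contract}, and the first contract begins at time $0$. Contract lengths are independent draws from a \emph{revision law}, by which we mean any distribution on $\{1,2,\dots\}$ with unbounded support. The Poisson updating of \cite{hu} is the geometric law: each date is a revision date independently with probability $r\in(0,1)$. A \emph{schedule} is any fixed infinite sequence of contract lengths.

\subsection{Temporary Labor Market}
A worker of ability $\theta$ whose group has reputation $\pi$ pays $c_\pi(\theta,\eta)$ for investment $\eta$. This cost increases in $\eta$ and decreases in $\theta$ and $\pi$. She becomes qualified with probability $\gamma(\eta)$, where $\gamma$ is nondecreasing. Statistical parity admits the top fraction $\ell$ of each group, so the marginal worker has ability $\bar\theta=F^{-1}(1-\ell)$, and the group's threshold $\hat\eta(\pi,w)$ solves $c_\pi(\bar\theta,\hat\eta)=w$. The share of its hires who are qualified is
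\[
\Gamma(\pi,w)=\gamma(\hat\eta(\pi,w)).
\]
We assume that $\Gamma$ is well defined and continuous for $\pi\in[0,1]$ and $w>0$. It is nondecreasing in both arguments. The recursion displayed in \cite{hu} suppresses the dependence on $w$; this is a special case.

We will need one further instrument. In a \emph{lottery} with probabilities $q^\mu\in(0,1]$, a group $\mu$ worker who meets the threshold is admitted with probability $q^\mu$. Her expected gain is $q^\mu w$, so the threshold that attracts the top fraction $\ell$ becomes $\hat\eta(\pi,q^\mu w)$. The group's hiring rate is $q^\mu\ell$. Parity is the case in which every $q^\mu$ equals one.

\subsection{Permanent Labor Market}
High effort produces a good outcome with probability $p_H$. Low effort does so with probability $p_Q$ for a qualified worker and $p_U$ for an unqualified one, where $0<p_U<p_Q<p_H<1$. A worker of status $\rho\in\{Q,U\}$ has a continuous, decreasing effort cost $e_\rho(\theta)$, with $e_U>e_Q$, and exerts high effort when $e_\rho(\theta)\le w(p_H-p_\rho)$. Her success rate, averaged over ability, is
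\[
P_\rho(w)=p_H-(p_H-p_\rho)\,F\big(e_\rho^{-1}(w(p_H-p_\rho))\big),
\]
which is nondecreasing in $w$. We assume $P_Q\ge P_U$ at all market wages. This makes explicit the premise of \cite{hu} that qualification is productive and that reputational feedback is positive. Under parity the market follows
\begin{equation}\label{eq:rec}
g^\mu_{t+1}=\Phi(\pi^\mu_t,v_t),\qquad
\Phi(\pi,v)=\Gamma(\pi,w)P_Q(w)+\big(1-\Gamma(\pi,w)\big)P_U(w),\quad w=W(v).
\end{equation}
Under a lottery the outcome is instead
\begin{equation}\label{eq:lot}
g^\mu_{t+1}=q^\mu\Big[P_U(w_t)+\big(P_Q(w_t)-P_U(w_t)\big)\,\Gamma(\pi^\mu_t,q^\mu w_t)\Big].
\end{equation}
The map $\Phi:[0,1]^2\to[p_U,p_H]$ is continuous, nondecreasing in $\pi$, and nonincreasing in $v$. We call the market \emph{strict} if both monotonicities are strict.

The \emph{state} consists of all windows together with $v_t$, and may start anywhere in $Z=[0,1]^{Kk+1}$. A \emph{steady-state} is a vector $y\in[0,1]^K$ with
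\begin{equation}\label{eq:ss}
y^\mu=\Phi(y^\mu,\bar y)\quad\text{for all }\mu .
\end{equation}
It is \emph{symmetric} if its coordinates agree. A symmetric steady-state always exists, by the intermediate value theorem. We measure inequality by
\[
D_t=\max_{\mu,\nu}\ \max_{0\le j\le\tau}\big|g^\mu_{t-j}-g^\nu_{t-j}\big|,
\]
which bounds every reputation gap. When $D_t=0$, all groups have the same costs, so a group-blind threshold admits the fraction $\ell$ of each. The market then follows \eqref{eq:rec} without any constraint, and $D_t$ remains zero.

\begin{table}[ht]
\centering\small
\caption{Notation}
\begin{tabular}{l|l}
Symbol & Meaning\\\hline
$\sigma_\mu$ & population share of group $\mu$\\
$g^\mu_t,\ \pi^\mu_t$ & normalized good outcomes and reputation of group $\mu$\\
$k=\tau+1$ & length of the reputational window\\
$v_t,\ W(v_t)$ & supply at the last revision, and the resulting wage\\
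$\Phi(\pi,v)$ & next outcome under statistical parity\\
$q^\mu$ & admission probability in a lottery\\
$D_t$ & largest gap between groups within the window
\end{tabular}
\end{table}

\section{Results}
\subsection{Equality and Steady-States}
We first record what can be guaranteed with no further condition on the market.

\begin{prop}\label{prop:floor}
Fix $p_U,p_Q,p_H$, the shares, and the lag.
\begin{enumerate}[(i)]
\item In every market and from every state, $\tau+1$ periods of lotteries with probabilities at least $p_U/p_H$ suffice to make $D_t=0$.
\item For every $q_0\in(p_U/p_H,1]$ there are a strict market and a nonempty open set of initial states from which two reputations stay a fixed distance apart forever, on every schedule and under every sequence of lotteries with probabilities at least $q_0$.
\item In a strict market under parity, suppose that group $\mu$'s initial window is entrywise at least group $\nu$'s and differs from it. Then $\pi^\mu_t>\pi^\nu_t$ for all $t$.
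\end{enumerate}
\end{prop}

Part (ii) with $q_0=1$ shows that Theorem 1 of \cite{hu} needs an additional hypothesis. Part (iii) shows that even under contraction, parity alone does not give equality in finite time. Some departure from parity is needed for that, and parts (i) and (ii) identify its worst-case size among lotteries. Our main theorem identifies the markets in which the departure can be arbitrarily small.

An \emph{$\eps$-intervention} enforces exact parity until a stopping time $T_0$, runs lotteries with probabilities at least $1-\eps$ for the next $\tau+1$ periods, and ends at time $T=T_0+\tau+1$. From then on, firms hire group-blind.

\begin{theorem}\label{thm:main}
Fix any market, with any number of groups, shares, and lag, and fix any revision law. The following are equivalent.
\begin{enumerate}[(a)]
\item Every steady-state is symmetric.
\item Under statistical parity, from every initial state, $\liminf_{t\to\infty}D_t=0$ almost surely.
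\item For every $\eps\in(0,1)$ there is an $\eps$-intervention such that, from every initial state, almost surely $T<\infty$ and
\[
\pi^\mu_t=\pi^\nu_t\qquad\text{for all }\mu,\nu\text{ and all }t\ge T .
\]
\end{enumerate}
When these hold and revisions are Poisson, the intervention can be chosen so that $\Pr(T>t)\le Ce^{-ct}$, with constants $C,c>0$ independent of the initial state.
\end{theorem}

To see why a static condition suffices, consider a smallest closed set of states that the market cannot leave. Because contracts can be arbitrarily long, the groups sometimes have time to settle at the lowest wage in this set, and sometimes at the highest. The levels at which they settle give each group a floor and a ceiling, and Brouwer's theorem places a steady-state between the floors and the ceilings. Under parity all groups obey the same law of motion, so one group's ceiling also confines any other group that is ever beneath it. If the steady-state is symmetric, every group's floor lies beneath every other group's ceiling. The ceilings must then coincide, and groups that once coincide never separate.

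Condition (a) involves neither the lag nor the revision law. It can often be checked by examining one function of one variable at a single wage.

\begin{cor}\label{cor:scalar}
Suppose $\Phi(g^*,g^*)=g^*$.
\begin{enumerate}[(i)]
\item If $g^*$ is the only fixed point of $\Phi(\cdot,g^*)$, then $(g^*,\dots,g^*)$ is the only steady-state, for all $K$ and all shares.
\item If $g^*$ is the only solution of $\Phi(x,x)=x$, and $\Phi(c,g^*)<c$ for some $c<g^*$, then whenever some group's share is small enough, there is an asymmetric steady-state in which that group lies below $c$.
\end{enumerate}
\end{cor}

Equal groups may still face a fluctuating wage. Call $[a,b]$, with $0\le a<b\le1$, an \emph{overshooting interval} if
\[
\Phi(x,b)<x<\Phi(x,a)\qquad\text{for all }x\in[a,b].
\]
The wage set at supply $b$ then drives outcomes down through the whole interval, and the wage set at supply $a$ drives them back up.

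\begin{theorem}\label{thm:conv}
Fix a strict market, with any number of groups, shares, and lag. The following are equivalent.
\begin{enumerate}[(a)]
\item There is exactly one steady-state and no overshooting interval.
\item There is a number $g^*$ such that, under parity, for every revision law and every initial state, almost surely $g^\mu_t\to g^*$ for all $\mu$.
\end{enumerate}
When these hold, almost surely $\pi^\mu_t\to g^*$ and $w_t\to W(g^*)$. The steady-state is stable: it has arbitrarily small neighborhoods that are invariant on every schedule. Under Poisson revisions, the last time the market lies outside a given neighborhood has an exponential tail, uniformly in the initial state.
\end{theorem}

Condition (a) of Theorem~\ref{thm:conv} implies condition (a) of Theorem~\ref{thm:main}, and the market continues to follow \eqref{eq:rec} after the intervention constructed there. Under this condition, therefore, the groups become exactly equal in finite time, the constraint is removed, and the market converges to its unique symmetric steady-state and wage.

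\subsection{Comparison with Contraction and Small-Gain Conditions}
The natural repair of the argument in \cite{hu} is to assume that $\Phi$ has Lipschitz constants $L_\pi$ and $L_v$ in its two arguments, with $L_\pi+L_v<1$. This gives convergence on every schedule. In a strict market, any hypothesis that gives global convergence to one steady-state on every schedule implies (b) of Theorem~\ref{thm:conv}, and hence (a). The converse fails, as the first of the following examples shows.

\begin{prop}\label{prop:ex}
Each of the following occurs in some strict market with two equal groups, $\tau=0$, and exactly one steady-state.
\begin{enumerate}[(i)]
\item Condition (a) of Theorem~\ref{thm:conv} holds, yet if the wage is revised in every period, there is a path on which the reputation gap always equals $0.29$. The slope of $\Phi$ in $\pi$ can be made arbitrarily large.
\item For a prescribed Poisson rate $r$, under parity $\limsup_t D_t>0$ almost surely from a nonempty open set of initial states.
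\item $\Phi$ is a contraction in $\pi$ with modulus $1/4$, yet from a nonempty open set of initial states the wage converges on no schedule.
\end{enumerate}
\end{prop}

The market in (i) converges to equality almost surely for every $r<1$, although it can remain unequal at $r=1$. No argument that ignores the timing of revisions can therefore prove either theorem. Part (ii) shows that the lower limit in Theorem~\ref{thm:main}(b) cannot be replaced by a limit. Part (iii) shows that a condition on wage feedback is needed even when the contraction in reputation used in \cite{hu} is granted.

\section{Discussion}
Whether statistical parity can equalize this labor market is decided by the $K$ equations in \eqref{eq:ss}. Strong externalities, long memories, and wage cycles may slow the process, but they cannot keep the groups uniformly apart unless those equations have an asymmetric solution. When they do, waiting longer need not help, and Corollary~\ref{cor:scalar} shows how a small minority can be left behind under exact parity.

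The results have limits. The final lottery requires knowledge of the market's primitives, and the constants in the tail bounds come from compactness and are not explicit. The necessity part of Theorem~\ref{thm:conv} ranges over all revision laws, so for one fixed law we have shown only that its condition is sufficient. We have not treated markets in which qualification lowers performance. Finally, as in \cite{hu}, there are no group-specific shocks. Exact equality persists after withdrawal, but we do not claim that group-blind hiring would correct a new disparity. Should one arise, Theorem~\ref{thm:main} applies again from the new state.

\section*{Appendix}
For $y\in[0,1]^K$, let $[y]$ be the state in which group $\mu$'s window is constantly $y^\mu$ and $v=\bar y$. For a scalar $x$, write $[x]$ for $[(x,\dots,x)]$. Let $S$ be the support of the revision law. Let $R_n:Z\to Z$ be the continuous map that runs \eqref{eq:rec} for $n$ periods at the current wage and then revises the wage.

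A \emph{minimal set} is a nonempty closed subset of $Z$ that is mapped into itself by every $R_n$ with $n\in S$ and has no proper subset with these properties. The \emph{orbit} of $z$ consists of $z$ and its images under finite compositions of these maps. Every orbit closure is invariant, so by compactness and Zorn's lemma it contains a minimal set. A minimal set is the orbit closure of each of its points.

We begin with three lemmas. The first is a case of a convergence theorem of Iri\v{c}anin \cite{iricanin}. We include a proof that adapts the energy method of Cosnard et al.\ \cite{cosnard}. The second is standard.

\begin{lemma}\label{lem:frozen}
If $v$ is held fixed, each group's outcomes converge to a fixed point of $h=\Phi(\cdot,v)$.
\end{lemma}
\begin{proof}
Drop the group index. Let $H(s)=\int_0^s h$ and $u_i=g_i\pi_{i-1}-H(\pi_{i-1})$. For $t\ge k+1$ define the bounded sequence
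\[
V_t=\frac1k\sum_{t-k\le i<j\le t}g_ig_j-\sum_{i=t-k}^{t}u_i .
\]
Since $g_{t-k}=h(\pi_{t-k-1})$ and $h$ is nondecreasing,
\[
V_{t+1}-V_t=(g_{t+1}-g_{t-k})\pi_t-u_{t+1}+u_{t-k}
=\int_{\pi_{t-k-1}}^{\pi_t}\big(h(s)-h(\pi_{t-k-1})\big)\,ds\ \ge0 .
\]
These increments therefore tend to zero. Given $\eps>0$, choose $\delta>0$ so that $h$ varies by at most $\eps/2$ on intervals of length $\delta$. If $|g_{t+1}-g_{t-k}|\ge\eps$, the interval of integration is longer than $\delta$, and the integrand has magnitude at least $\eps/2$ within distance $\delta$ of $\pi_t$. The increment is then at least $\eps\delta/2$. Hence $g_{t+1}-g_{t-k}\to0$.

If $g_{t+1}>g_t$, then $\pi_t>\pi_{t-1}$, which means $g_t>g_{t-k}$. The same holds with all inequalities reversed. Thus $|g_{t+1}-g_t|\le|g_{t+1}-g_{t-k}|\to0$. It follows that the limit points of $(g_t)$ form an interval and, since $g_{t+1}-\pi_t\to0$, that each is a fixed point of $h$. If this interval had an interior point $c$, then at some time the entire window would exceed $c$. All later outcomes would be at least $h(c)=c$, contradicting the existence of limit points below $c$.
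\end{proof}

\begin{lemma}\label{lem:hit}
Let $U$ be an open subset of $Z$ that meets every minimal set, and let $T_U$ be the first date at which a contract begins with the state in $U$. Then $T_U<\infty$ almost surely from every initial state. Under Poisson revisions, $\Pr(T_U>t)\le Ce^{-ct}$ uniformly in the initial state.
\end{lemma}
\begin{proof}
The orbit closure of any $z$ meets $U$, so its orbit does too. Some finite sequence of contract lengths from $S$ thus takes $z$ into $U$, and by continuity it does the same for a neighborhood of $z$. By compactness, finitely many sequences serve all of $Z$. Suppose each has at most $N$ terms and probability at least $\delta>0$. By independence of the contract lengths, the probability of avoiding $U$ through $jN$ contracts is at most $(1-\delta)^j$. Under Poisson revisions, the number of contracts completed by time $t$ is binomial with parameters $t$ and $r$, and it is below $rt/2$ with probability at most $e^{-rt/8}$. Hence $\Pr(T_U>t)\le e^{-rt/8}+(1-\delta)^{\lfloor rt/(2N)\rfloor}$.
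\end{proof}

\begin{lemma}\label{lem:minimal}
For every minimal set $M$ there are vectors $a\le b$ with the following properties.
\begin{enumerate}[(i)]
\item $[a],[b]\in M$. Throughout $M$, group $\mu$'s window lies in $[a^\mu,b^\mu]$ and $v\in[\bar a,\bar b]$.
\item $\Phi(a^\mu,\bar b)=a^\mu$ and $\Phi(b^\mu,\bar a)=b^\mu$ for every $\mu$.
\item There is a steady-state $y$ with $a\le y\le b$.
\item If $y^\mu=y^\nu$, then groups $\mu$ and $\nu$ have identical windows at every state of $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha$ and $\beta$ be the least and greatest values of $v$ on $M$. Take $z\in M$ with $v=\beta$, and let $n\to\infty$ within $S$. By Lemma~\ref{lem:frozen}, $R_n(z)$ converges to a state $[a]$ with $\Phi(a^\mu,\beta)=a^\mu$ for all $\mu$. Since $M$ is closed, $[a]\in M$. A state with $v=\alpha$ likewise yields $[b]\in M$ with $\Phi(b^\mu,\alpha)=b^\mu$.

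Along any path that starts in $M$ and uses contract lengths from $S$, we have $v_t\in[\alpha,\beta]$ in every period. For such $v$,
\begin{equation}\label{eq:barrier}
\pi\ge a^\mu\ \Rightarrow\ \Phi(\pi,v)\ge a^\mu,\qquad
\pi\le b^\mu\ \Rightarrow\ \Phi(\pi,v)\le b^\mu .
\end{equation}
So the window of \emph{any} group, once entrywise at least $a^\mu$ or at most $b^\mu$, remains so.

Because $M$ is the orbit closure of $[a]$, group $\mu$'s window is at least $a^\mu$ throughout $M$, and $v\ge\bar a$ there. Because $M$ is also the orbit closure of $[b]$, the window is at most $b^\mu$ and $v\le\bar b$. This proves $a\le b$ and (i). It also gives $\alpha=\bar a$ and $\beta=\bar b$, which proves (ii).

If $a\le y\le b$, then $\bar y\in[\alpha,\beta]$. By \eqref{eq:barrier}, the continuous map $y\mapsto(\Phi(y^\mu,\bar y))_\mu$ sends the box $\prod_\mu[a^\mu,b^\mu]$ into itself. Brouwer's theorem gives (iii).

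Suppose $y^\mu=y^\nu$. Then $a^\nu\le y^\nu=y^\mu\le b^\mu$, so at the state $[a]$ group $\nu$'s window is at most $b^\mu$. By \eqref{eq:barrier} this holds on the orbit of $[a]$, and hence on all of $M$. At the state $[b]$ it says $b^\nu\le b^\mu$. Exchanging the groups gives $b^\mu=b^\nu$. The two groups thus have identical windows at $[b]$. They obey the same recursion, so their windows are identical on the orbit closure of $[b]$, which is $M$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{prop:floor}}

(i) At time $t$ let $f^\mu=\Phi(\pi^\mu_t,v_t)$ and $m=\min_\nu f^\nu$. The right side of \eqref{eq:lot} is continuous in $q^\mu$ and equals $f^\mu\ge m$ at $q^\mu=1$. It is at most $q^\mu f^\mu$, because $\Gamma$ is nondecreasing in its second argument and $P_Q\ge P_U$. So it equals $m$ for some
\begin{equation}\label{eq:q}
q^\mu\in[m/f^\mu,\,1],
\end{equation}
and we take the largest such value. Note that $m/f^\mu\ge p_U/p_H$. These probabilities give every group the same next outcome. Hence $D_{t+1}\le D_t$, and after $k$ such periods all windows agree.

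(ii) Let $F$ be uniform on $[1,2]$ and $W(v)=2-v$. Take $e_\rho(\theta)=\kappa_\rho/\theta$, with $0<\kappa_Q<p_H-p_Q$ and $\kappa_U>4$. At every wage in $[1,2]$, all qualified workers exert high effort and no unqualified workers do, so $P_Q=p_H$ and $P_U=p_U$. Choose $p_U<s_1<s<s_2<q_0p_H$, and for a large $L$ put
\[
c_\pi(\theta,\eta)=\frac{\bar\theta\,\eta\,e^{-L\pi}}{\theta},\qquad
\gamma(\eta)=\frac{\eta}{\eta+e^{Ls}},\qquad\text{so that}\qquad
\Gamma(\pi,w)=\frac{w}{w+e^{-L(\pi-s)}} .
\]
This market is strict. As $L\to\infty$, uniformly for $q\in[q_0,1]$ and $w\in[1,2]$, $\Gamma(\pi,qw)$ tends to $0$ on $\pi\le s_1$ and to $1$ on $\pi\ge s_2$. For large $L$, the outcome \eqref{eq:lot} is therefore below $s_1$ when $\pi\le s_1$ and above $s_2$ when $\pi\ge s_2$. A window that starts below $s_1$ stays there, and a window that starts above $s_2$ stays there. (The same argument works if $\Gamma(\pi,w)$ is replaced by $\Gamma(\pi,1)$, or if $P_Q$ and $P_U$ are only close to $p_H$ and $p_U$.)

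(iii) Such domination implies $\pi^\mu_t>\pi^\nu_t$, and hence $g^\mu_{t+1}>g^\nu_{t+1}$. It therefore holds again at time $t+1$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}}

Assume (a). By Lemma~\ref{lem:minimal}(iii) and (iv), $D=0$ on every minimal set. Lemma~\ref{lem:hit} therefore applies to $U_\delta=\{D<\delta\}$ for every $\delta>0$. Applying it afresh after each revision shows that $U_\delta$ is almost surely visited at arbitrarily late times. Taking $\delta=1,\frac12,\frac13,\dots$ gives (b).

For (c), use uniform continuity to choose $\delta$ so that $|\Phi(\pi,v)-\Phi(\pi',v)|\le\eps p_U$ whenever $|\pi-\pi'|<\delta$. Enforce parity until $T_0=T_{U_\delta}$, and then run the lotteries of Proposition~\ref{prop:floor}(i). During these periods $D_t$ does not increase, so \eqref{eq:q} gives
\[
1-q^\mu\le\frac{f^\mu-m}{f^\mu}\le\eps .
\]
At $T=T_0+k$ we have $D_T=0$, which persists under group-blind hiring. Lemma~\ref{lem:hit} gives the finiteness of $T$ and the tail bound.

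Conversely, let $y$ be an asymmetric steady-state. Under parity, the market started at $[y]$ stays there, so (b) fails. Any $\eps$-intervention with $T_0<\infty$ also begins its lotteries at $[y]$. For each of the finitely many patterns of revisions in the next $k$ periods, the state at time $T$ is continuous in the lottery probabilities, and it equals $[y]$ when they are all one. For small enough $\eps$, the reputations at time $T$ are therefore not all equal, and (c) fails. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:scalar}}

(i) The function $\Phi(x,g^*)-x$ is positive at $0$, negative at $1$, and zero only at $g^*$, so it has the sign of $g^*-x$. Let $y$ be a steady-state with $\bar y\ge g^*$. Then $y^\mu=\Phi(y^\mu,\bar y)\le\Phi(y^\mu,g^*)$, so $y^\mu\le g^*$ for every $\mu$. Since the shares are positive and $\bar y\ge g^*$, every $y^\mu$ equals $g^*$. The case $\bar y\le g^*$ is the same with the inequalities reversed.

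(ii) Here $\Phi(x,x)-x$ has the sign of $g^*-x$. Choose $\delta>0$ such that $[g^*-2\delta,g^*+2\delta]\subset(c,1)$ and $\Phi(c,v)<c$ for all $v$ in this interval. Give a group of share $\sigma$ the level $x\in[0,c]$, give all other groups the level $x'\in[g^*-\delta,g^*+\delta]$, and let $v=\sigma x+(1-\sigma)x'$. Then $|v-x'|\le\sigma$. For small $\sigma$, the function $\Phi(x,v)-x$ is positive on the side $x=0$ and negative on the side $x=c$. Likewise $\Phi(x',v)-x'$ is positive on $x'=g^*-\delta$ and negative on $x'=g^*+\delta$. By the Poincar\'e--Miranda theorem, two continuous functions on a rectangle with these boundary signs have a common zero. That zero is the required steady-state. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:conv}}

Every steady-state generates a constant path, so (b) implies that there is only one. We may therefore assume throughout that $(g^*,\dots,g^*)$ is the only steady-state. Then $g^*\in(0,1)$, and $\Phi(x,x)-x$ has the sign of $g^*-x$.

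\emph{A scalar iteration.} For $a<g^*<b$, define
\[
A(b)=\max\{x\le g^*:\Phi(x,b)\ge x\},\qquad B(a)=\min\{x\ge g^*:\Phi(x,a)\le x\}.
\]
Strictness gives $\Phi(g^*,b)<g^*<\Phi(g^*,a)$, so $A(b)<g^*<B(a)$. For $x\in(g^*,b]$ we have $\Phi(x,b)\le\Phi(x,x)<x$, and the reverse inequalities hold for $\Phi(x,a)$ on $[a,g^*)$. Together with continuity, this yields
\begin{align}
\Phi(A(b),b)&=A(b), & \Phi(x,b)&<x\quad\text{on }(A(b),b],\label{eq:A}\\
\Phi(B(a),a)&=B(a), & \Phi(x,a)&>x\quad\text{on }[a,B(a)).\label{eq:B}
\end{align}
If $b'>b$, then $\Phi(x,b')<\Phi(x,b)\le x$ on $[A(b),g^*]$, so $A$ is strictly decreasing. So is $B$, by the same argument. Thus $\Lambda=B\circ A$ is strictly increasing on $(g^*,1]$.

An overshooting interval exists if and only if $\Lambda(b)>b$ for some $b$. Indeed, if $[a,b]$ overshoots, then $\Phi(a,a)>a$ and $\Phi(b,b)<b$, so $a<g^*<b$. Moreover $A(b)<a$ and $B(a)>b$, whence $\Lambda(b)>B(a)>b$. Conversely, suppose $\Lambda(b)>b$. By \eqref{eq:B}, $\Phi(x,A(b))>x$ on the compact interval $[A(b),b]$. The same inequality holds there for $\Phi(x,a)$ when $a$ is slightly larger than $A(b)$. By \eqref{eq:A}, $[a,b]$ then overshoots.

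\emph{(a) implies stability.} Now $\Lambda(b)\le b$ for every $b>g^*$. Let $C_b$ be the cube of states whose coordinates all lie in $[A(b),\Lambda(b)]$. It is a neighborhood of $[g^*]$. For $\pi$ and $v$ in this interval,
\[
A(b)=\Phi(A(b),b)\le\Phi(\pi,v)\le\Phi(\Lambda(b),A(b))=\Lambda(b).
\]
A revision replaces $v$ by an average of outcomes, so $C_b$ is invariant in every period, on every schedule. As $b\downarrow g^*$, we have $\Lambda(b)\to g^*$. Also $A(b)\to g^*$: otherwise $A(b)\le a_0<g^*$ for all $b$, which would give $\Lambda(b)\ge B(a_0)>g^*$ for all $b$. The cubes thus shrink to $[g^*]$.

\emph{(a) implies (b).} Fix a revision law and a minimal set $M$. By Lemma~\ref{lem:minimal}, all groups coincide on $M$. The vectors of that lemma therefore reduce to scalars $a\le g^*\le b$, with $[b]\in M$ and $\Phi(b,a)=b$.

Suppose $b>g^*$. Start at $[b]$ and hold the wage fixed. By \eqref{eq:A} and strict monotonicity, all outcomes lie in $(A(b),b]$. By Lemma~\ref{lem:frozen} and \eqref{eq:A}, they converge to $A(b)$. For some $n\in S$, all coordinates of $z=R_n([b])\in M$ therefore lie in $(A(b),g^*)$. As $b'\uparrow b$, $A(b')$ decreases to a fixed point of $\Phi(\cdot,b)$ in $[A(b),g^*]$, which can only be $A(b)$. Hence $z\in C_{b'}$ for some $b'\in(g^*,b)$. Since $M$ is the orbit closure of $z$, we get $M\subseteq C_{b'}$. This is impossible, because $[b]\in M$ and $\Lambda(b')\le b'<b$.

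So $b=g^*$. Then $\Phi(g^*,a)=g^*$ forces $a=g^*$, and $M=\{[g^*]\}$. By Lemma~\ref{lem:hit}, the market almost surely enters the interior of any given cube $C_b$, which it never leaves. This proves (b), the convergence of reputations and the wage, and the tail bound.

\emph{(b) implies (a).} Suppose $\Lambda(b_0)>b_0$. Put $a_j=A(b_j)$ and $b_{j+1}=B(a_j)$. Then $b_j$ strictly increases to some $b>g^*$, and $a_j$ strictly decreases to some $a<g^*$. By continuity, $\Phi(a,b)=a$ and $\Phi(b,a)=b$, so the cube $[a,b]^{Kk+1}$ is invariant on every schedule. Since $\Phi(b,b)<b$ and $\Phi(a,a)>a$, we can fix $j\ge1$ so large that
\begin{equation}\label{eq:ends}
\Phi(x,v)<x\ \text{ for }x,v\in[b_j,b],\qquad \Phi(x,v)>x\ \text{ for }x,v\in[a,a_{j-1}].
\end{equation}
Let $\beta=b_j$ and choose $\alpha\in(a_j,a_{j-1})$. Then $A(\beta)<\alpha<g^*<\beta<B(\alpha)$.

Hold $v=\beta$ and start a group from the constant window $b$. By \eqref{eq:A} and \eqref{eq:ends}, its outcomes stay in $[A(\beta),b]$, where the only fixed point of $\Phi(\cdot,\beta)$ is $A(\beta)$. By Lemma~\ref{lem:frozen} they converge to $A(\beta)<\alpha$. Likewise, with $v=\alpha$ and the constant initial window $a$, outcomes converge to $B(\alpha)>\beta$. Choose $N$ so that from time $N$ on, the first path is below $\alpha$ and the second is above $\beta$.

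By monotone comparison with these two paths, a contract of length at least $N$ that begins in the cube with $v\ge\beta$ ends with $v<\alpha$, and one that begins with $v\le\alpha$ ends with $v>\beta$. Take any revision law supported on $\{N,N+1,\dots\}$ and start at $[b]$. Supply at successive revision dates alternates between $[0,\alpha)$ and $(\beta,1]$, so (b) fails. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:ex}}

We first show that any continuous $\Phi:[0,1]^2\to(p_U,p_H)$ that is strictly increasing in $\pi$ and strictly decreasing in $v$ comes from a market. Take $F$, $W$, and $e_\rho$ as in the proof of Proposition~\ref{prop:floor}(ii), and let $\gamma(\eta)=\eta/(1+\eta)$. For $w\in[1,2]$ define
\[
\hat\eta(\pi,w)=\gamma^{-1}\!\left(\frac{\Phi(\pi,2-w)-p_U}{p_H-p_U}\right).
\]
Extend it by $w\,\hat\eta(\pi,1)$ for $w<1$ and by $w\,\hat\eta(\pi,2)/2$ for $w>2$. Let $G_\pi$ be the inverse of $w\mapsto\hat\eta(\pi,w)$, and put $c_\pi(\theta,\eta)=G_\pi(\eta\bar\theta/\theta)$. This cost increases in $\eta$, decreases in $\theta$ and $\pi$, and generates $\Phi$. Costs at different reputations are increasing transformations of each other, as \cite{hu} requires.

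Take $p_U=0.05$ and $p_H=0.95$. We give the examples in coordinates on $[-1,1]$, to be carried to $[0,1]$ by $x\mapsto(1+x)/2$. Each takes values in $[-7/8,7/8]$, so the construction applies. In each, $0$ is the only fixed point of $\Phi(\cdot,0)$, so the steady-state is unique by Corollary~\ref{cor:scalar}(i).

(i) Write $u^+=\max\{u,0\}$. For any $L\ge4$, let
\[
E(x,v)=\min\{0.29,\ L(x-0.1)^+,\ 3(-v)^+\},\qquad
\Phi(x,v)=\frac x2-\frac v{20}+E(x,v)-E(-x,-v).
\]
This market is strict. Both $E$ terms vanish for $|x|\le0.1$, so $-v/10$ is a fixed point of $\Phi(\cdot,v)$ for every $v$. An overshooting interval would have $a<0<b$ and would contain neither $-b/10$ nor $-a/10$. Then $a>-b/10$ and $b<-a/10<b/100$, which is impossible. So condition (a) of Theorem~\ref{thm:conv} holds. With revision in every period, however, direct substitution gives the cycle
\[
(g^1,g^2,v):\qquad(0.39,\,-0.19,\,0.1)\ \longleftrightarrow\ (0.19,\,-0.39,\,-0.1).
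\]
The gap is $0.58$, or $0.29$ in the original coordinates. Also $\Phi(-v,v)=-v$ at $v=\pm29/45$, so the set-valued iteration on fixed-wage equilibria has a two-cycle.

(ii) and (iii) Let $\chi(u)=\max\{-1,\min\{u,1\}\}$, and for $L\ge0$ let
\[
\Phi(x,v)=\frac x4-\frac v{16}-\frac{\chi(8v)}2+\frac{|\chi(8v)|\,\chi(L(x-v))}{16}.
\]
On $[-1,1]^2$, the function $-s/2+|s|s'/16$ is decreasing in $s$ and nondecreasing in $s'$, so the market is strict. If $v\ge1/8$ then $\Phi\le-3/16$, and if $v\le-1/8$ then $\Phi\ge3/16$. So if $|v_0|>1/8$, then $|v_t|>1/8$ for all $t$, and $v_t$ changes sign at every revision. With $L=0$ this proves (iii).

For (ii), choose $L$ with $\log(1+L/4)>(\log4)/r$. Start with $|v_0|>1/8$ and $d_0>0$, where $d_t=g^1_t-g^2_t$. In every period $d_{t+1}\ge d_t/4>0$. At a revision date the two outcomes are $v_t\pm d_t/2$, so if $d_t\le2/L$, then $d_{t+1}=(1+L/4)\,d_t/4$. A contract of length $n$ that begins at a revision date with $d_t\le2/L$ therefore multiplies the gap by at least $(1+L/4)4^{-n}$. Contracts have mean length $1/r$, so by the strong law of large numbers the product of these factors almost surely tends to infinity. The gap thus cannot remain at most $2/L$ from some time on, and $\limsup_t d_t\ge2/L$ almost surely. \qed

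\end{document}
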